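\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amsmath,amssymb,latexsym}
\usepackage{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{frontmatter}

\title{Estimating Time-varying Coefficients and Unknown Dynamics in Differential Equation Models from Finitely Many Initial Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider systems of differential equations in which unknown time-varying coefficients multiply unknown functions of single state variables, under a known link. The data are noisy trajectories from experiments that differ only in their initial values. We show that any sufficiently dense finite set of initial values, held fixed as the number $n$ of time points grows, determines the right-hand side on a cube. A two-step estimator then attains the sup-norm rate $(\log n/n)^{s/(2s+3)}$ for smoothness $s\ge2$, which is optimal even when only one intercept function is unknown. We assume that the coefficients stay away from zero on a known time window, that in this window each variable can reverse direction while the others keep moving, and that each equation involves at least two variables, through functions without flat pieces. For the scalar equation $X'=\Psi(\beta(t)+g(X))$ with nonvanishing right-hand side we find the exact number of fixed experiments. Two never identify the equation, and three suitable ones give the optimal rate on the range visited if and only if the equation is not separable. If the initial values may depend on $n$, then $p+1$ experiments suffice for a $p$-dimensional additive system with unknown forcing, on the ranges of a trajectory without turning points.
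\end{abstract}

\begin{keyword} differential equation\sep identifiability\sep measurement error\sep minimax rate\sep varying-coefficient additive models.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Ordinary differential equation (ODE) models in the life sciences often contain two kinds of unknown functions. Some rates change with time, for instance because a drug loses its effect. In addition, the way in which one variable acts on another is known only roughly. Statistical theory has mostly dealt with one kind while assuming the other away. We ask whether both can be learned from a fixed number of experiments that differ in nothing but their initial values.

The model for the state $\X=(X_1,\ldots,X_p)^T$ on $t\in[0,1]$ is
\begin{equation}\label{eqn:ode}
\begin{gathered}
\frac{dX_j(t)}{dt}=F_j(t,\X(t)),\qquad F_j=\Psi(G_j),\qquad 1\le j\le p,\\
G_j(t,\x)=\beta_{j0}(t)+\sum_{d=1}^p\beta_{jd}(t)g_{jd}(x_d).
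\end{gathered}
\end{equation}
The link $\Psi$ is known, and all $\beta_{jd}$ and $g_{jd}$ are unknown. In regression, this form of $G_j$ is the varying-coefficient additive model of \cite{zhangwang15}. Experiment $l$ produces the solution $\X_l=(X_{1l},\ldots,X_{pl})^T$ with initial value $\z_l$, and we observe
\begin{equation}\label{eqn:error}
Y_{dli}=X_{dl}(t_i)+\epsilon_{dli},\qquad 1\le d\le p,\quad 1\le l\le m,\quad 1\le i\le n.
\end{equation}
We keep $m$ fixed and let $n\to\infty$. Along one trajectory a function of the state is also a function of time, so the intercept $\beta_{j0}$ can absorb it. With $m$ trajectories we see $G_j$ on only $m$ curves, which do not become denser as $n$ grows. Even identifiability is therefore in question.

One line of research estimates time-varying coefficients when the dependence on the state is known. \cite{chenwu08a,chenwu08b} used the two-step method of \cite{varah82}, in particular for $X'=\sum_d\beta_d(t)Z_d(t)-g(X)$ with known $g$. \cite{xue10} studied sieve least squares for equations of known form. Our starting point is \cite{lian09}, who considered $X_1'=\sum_d\beta_d(t)X_d$ under the sampling scheme (\ref{eqn:error}) with fixed $m$, and who suggested adding a link. In that model the experiments separate the coefficients as soon as the $p\times p$ matrix $\sum_l\X_l(t)\X_l(t)^T$ is invertible. We need a substitute for this condition when the $g_{jd}$ are unknown.

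A second line treats unknown dynamics that do not change with time. Additive ODE models were developed by \cite{wu14} and \cite{henderson14}; see also \cite{daili22}. The theory of \cite{chen17} takes identifiability from an assumed lower bound on the eigenvalues of a Gram matrix formed along the trajectory. Optimal rates for unrestricted vector fields are given by \cite{schotz26} and \cite{henneuse25}, where recovery on an open set requires trajectories that fill it more and more densely. Finite numbers of experiments are known to suffice under analyticity. \cite{sontag02} showed that $2r+1$ generic experiments are enough for $r$ parameters, and \cite{boulle26} study identification from a single experiment. We know of no such result that separates unknown functions of time from unknown functions of the state, both of finite smoothness, by initial values alone.

We prove three positive results, each with the sup-norm rate $(\log n/n)^{s/(2s+3)}$ for functions of smoothness $s\ge2$. Theorem \ref{thm:system} treats (\ref{eqn:ode}) with coefficients bounded away from zero on a known time window. Under a nondegeneracy condition on the $g_{jd}$, every sufficiently dense finite set of initial values works, provided that each variable can reverse direction while the others keep moving. Theorem \ref{thm:three} treats $X'=\Psi(\beta(t)+g(X))$, which contains the model of Chen and Wu with unknown $g$ when the experiments share their covariates. Three overlapping trajectories suffice if they cross a region where $F$ and $\partial_t\partial_x\log|F|$ do not vanish. Theorem \ref{thm:close} treats additive systems with unknown forcing along a trajectory without turning points, using $p+1$ initial values that are one bandwidth apart. Theorem \ref{thm:lower} shows that the rate cannot be improved. For scalar equations with $F\ne0$ it also shows that two fixed experiments always fail, and that three fail to give this rate when the equation is separable.

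The proofs do not establish an $L^2$ eigenvalue condition, which can in fact be false here (Remark \ref{rmk:l2}). They use the fact that the data determine \emph{integrals} of the right-hand side more accurately than its values. In the corresponding weak norm, passing from a slowly moving variable to a fast one is a contraction.

Several ingredients come from elsewhere. Our estimator is a sup-norm version of integral matching \citep{dattner15,chen17}. The quantity $\partial_t\partial_x\log|F|$ is, up to normalization, the curvature of the web formed by the trajectories and the coordinate lines \citep{blaschke38}. Lemma \ref{lem:expand} uses bounded variation and distortion estimates familiar from expanding maps \citep{lasota73}, together with Doeblin's minorization argument. Identification by iterating maps between finitely many curves also appears in the study of discrete instruments \citep{dhault15}. Small perturbations were used to recover Jacobians by \cite{sontag04}, and the Diophantine effect in Theorem \ref{thm:lower}(c) resembles that in \cite{johnstone04}.

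\section{Stability and rates of convergence}
Let $\theta$ denote the collection of all $\beta_{jd}$ and $g_{jd}$, and write $\F_\theta=(F_1,\ldots,F_p)^T$. Vectors carry the maximum norm. Neighborhoods of a parameter refer to the sup norm of its component functions. In the first step we smooth each observed series and obtain $\hat\X_l$. In the second step we choose $\hat\theta$ in the parameter class to minimize, within $1/n$,
\begin{equation}\label{eqn:crit}
Q(\tilde\theta)=\max_l\sup_{0\le t\le1}\Big|\hat\X_l(t)-\hat\X_l(0)-\int_0^t\F_{\tilde\theta}(\tau,\hat\X_l(\tau))\,d\tau\Big|.
\end{equation}
A measurable choice can be made from a countable subset that is dense for locally uniform convergence. The estimator uses neither the initial values nor numerical solutions of the ODE.

The following assumptions are in force throughout.
\begin{enumerate}
\item[(i)] The link $\Psi$ is infinitely differentiable on $\mathbb{R}$, and $\Psi'>0$.
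\item[(ii)] Numbers $s\ge2$, $L>1$ and a closed interval $T\subset[0,1]$ of positive length are given. The class $\Theta$ consists of all $\theta$ such that the $\beta_{jd}$ on $[0,1]$ and the $g_{jd}$ on $\mathbb{R}$ have H\"older norm of order $s$ at most $L$, and $\beta_{jd}\ge1/L$ on $T$ for $d\ge1$. The subclass $\Theta_0$ has $\beta_{jd}\equiv1$ for $d\ge1$.
\item[(iii)] The $t_i$ are independent with a common density on $[0,1]$ that is bounded away from zero and infinity. The errors are independent, identically distributed, centered, sub-Gaussian and independent of the $t_i$.
\item[(iv)] The first step is local polynomial regression of degree $\lceil s\rceil$ with the Epanechnikov kernel and bandwidth $h=(\log n/n)^{1/(2s+3)}$.
\end{enumerate}
The H\"older norm bounds the derivatives of orders $0,\ldots,\lceil s\rceil-1$ and the H\"older constant of the last one, with exponent $s-\lceil s\rceil+1$. Positivity in (ii) is a sign convention, and the coefficients may change sign outside $T$. Linear $g_{jd}$ are included by truncating them outside the region of interest. The letters $c,C$ denote positive constants that do not depend on $n$ or on the competing parameter $\tilde\theta$.

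For a continuous function $f$ on a bounded interval $I$, put
\[[f]_I=\sup\Big\{\Big|\int_{I'}f\Big|:\ I'\subset I\text{ an interval}\Big\}.\]
This norm is subadditive over finite covers of $I$ by intervals. We write $\var$ for total variation and $\osc_If=\sup_If-\inf_If$. The first lemma collects the rules we need.

\begin{lem}\label{lem:rules}
(a) $[wf]_I\le(\sup_I|w|+\var_Iw)[f]_I$.

(b) If $\phi'$, $1/\phi'$ and $\phi''$ are bounded on $I$, then $c[f]_{\phi(I)}\le[f\circ\phi]_I\le C[f]_{\phi(I)}$. The constants depend only on these bounds and on an upper bound for $|I|$.

(c) If $f$ has bounded H\"older norm of order $s$ and $0<\rho\le|I|$, then $\sup_I|f|\le C([f]_I/\rho+\rho^s)$. Hence $\sup_I|f|\le C[f]_I^{s/(s+1)}$ when $|I|$ is bounded below.

(d) If the H\"older bound in (c) holds on $\mathbb{R}$, then $|f'|\le C(\rho^{-1}\osc_If+\rho^{s-1})$ at all points within distance $\rho$ of $I$.
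\end{lem}
\textit{Proof.} Part (a) is integration by parts, and (b) follows from (a) by a change of variable. On an interval of length at most $3\rho$, the function $f$ is within $C\rho^s$ of a Taylor polynomial, and $f'$ is within $C\rho^{s-1}$ of its derivative. For polynomials of bounded degree, (c) and (d) hold without their last terms, by scaling and equivalence of norms on a subinterval of $I$ of length $\rho$. Optimizing over $\rho$ gives the second bound in (c). $\Box$

Let $\theta$ be the true parameter and $\tilde\theta$ a competitor, with indices $G_j$ and $\tilde G_j$. We measure their discrepancy along the true trajectories by
\[r_{jl}(t)=(\tilde G_j-G_j)(t,\X_l(t)),\qquad \eta=\eta(\tilde\theta)=\max_{j,l}\,[r_{jl}]_{[0,1]}.\]
By (\ref{eqn:ode}), the functions $\X_l'$ and $r_{jl}$ have uniformly bounded H\"older norms of order $s$. The next lemma reduces the statistical problem to an inequality involving $\eta$.

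\begin{lem}\label{lem:eta}
(a) If $\tilde\X_l$ is the solution for $\tilde\theta$ that starts at $\z_l$, then
\[c\,\eta\le\max_l\sup_t|\tilde\X_l(t)-\X_l(t)|\le C\eta.\]
(b) For fixed $m$, we have $\eta(\hat\theta)=O_P(h^{s+1})$, uniformly over the initial values and over $\theta$ in the class used in (\ref{eqn:crit}).
\end{lem}
\textit{Proof.} Put $\mathbf{E}_l(t)=\int_0^t(\F_{\tilde\theta}-\F_\theta)(\tau,\X_l(\tau))d\tau$ and $\Delta(\tilde\theta)=\max_l\sup|\mathbf{E}_l|$. The $j$th component of the integrand is $w\,r_{jl}$, where
\[w(t)=\int_0^1\Psi'\big(G_j(t,\X_l(t))+\lambda r_{jl}(t)\big)d\lambda.\]
Both $w$ and $1/w$ are uniformly bounded and Lipschitz, so Lemma \ref{lem:rules}(a) gives $c\eta\le\Delta\le C\eta$. Part (a) follows from Gronwall's inequality and the identity
\begin{equation}\label{eqn:gronwall}
\tilde\X_l(t)-\X_l(t)=\mathbf{E}_l(t)+\int_0^t\{\F_{\tilde\theta}(\tau,\tilde\X_l)-\F_{\tilde\theta}(\tau,\X_l)\}d\tau.
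\end{equation}

For (b) we use the standard sup-norm bound for local polynomials \citep{stone82,tsybakov09}. Under (iii) and (iv) the error is $O_P(h^{s+1}+\{\log n/(nh)\}^{1/2})$, uniformly over regression functions whose derivative lies in a H\"older ball of order $s$. Thus $e_n=\max_l\sup|\hat\X_l-\X_l|=O_P(h^{s+1})$. The fields are uniformly Lipschitz, so $|Q(\tilde\theta)-\Delta(\tilde\theta)|\le Ce_n$ for all $\tilde\theta$. Since $\Delta(\theta)=0$, we obtain $\Delta(\hat\theta)\le2Ce_n+1/n$. $\Box$

We now turn to the full model, which we estimate on $\mathcal{D}=[0,1]\times[-1,1]^p$. Fix $\theta^*\in\Theta$, with field $\F^*$, that satisfies two conditions.
\begin{enumerate}
\item[(A)] Each $g^*_{jd}$ is either identically zero or constant on no subinterval of $[-1,1]$. For each $j$, at least two of the $g^*_{jd}$ are of the second kind.
\item[(B)] For each $d$ there is an open box $B_d\subset T\times[-1,1]^p$ on which $F^*_d$ takes both signs and no other $F^*_e$ vanishes.
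\end{enumerate}
For a linear system $\X'=A(t)\X$ in $\Theta$, these conditions hold if each row of $A$ has at least two nonzero entries and, at some time in $T$, no two rows are proportional.

Let $V$ bound $|\F_\theta|$ over $\Theta$, and put $\mathcal{Z}=[-1-V,1+V]^p$. Every trajectory that meets $\mathcal{D}$ starts in $\mathcal{Z}$. We call the initial values \emph{$\delta$-dense} if each point of $\mathcal{Z}$ is within $\delta$ of some $\z_l$. Let $\Theta(\delta)$ consist of the $\theta\in\Theta$ within $\delta$ of $\theta^*$ for which $g_{jd}\equiv0$ whenever $g^*_{jd}\equiv0$.

In the next three lemmas, $\theta\in\Theta(\delta)$, the initial values are $\delta$-dense, and $\tilde\theta\in\Theta$ is arbitrary. By Gronwall's inequality, each trajectory of $\F^*$ that meets $\mathcal{D}$ is within $C\delta$ in $C^1[0,1]$ of an observed trajectory. So strict inequalities for position and velocity on finitely many compact arcs pass to observed trajectories once $\delta$ is small.

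Call a point \emph{regular} if no $F_j^*$ vanishes there. If we fix $t\in T$ and any one coordinate $x_d$, then by (A) each $G_j^*$ still contains a term that is constant on no interval. Hence regular points are dense in every such slice of $\mathcal{D}$.

By shrinking $B_d$ we may suppose that $|F_e^*|\ge c$ on $B_d$ for $e\ne d$. The levels $y$ for which $F_d^*$ is somewhere positive on $B_d\cap\{x_d=y\}$ form a nonempty open set. So do the levels for which it is somewhere negative. By the density of regular points these two sets cover a side of $B_d$, so their intersection $O_d$ is nonempty. Around a regular point we choose a closed box with nonempty interior,
\[K=K_0\times K_1\times\cdots\times K_p\subset T\times O_1\times\cdots\times O_p.\]
We take it so small that, for small $\delta$, every trajectory meeting $K$ has all $|X_d'|$ bounded away from zero throughout $K_0$.

Fix an equation $j$ and drop this index. Choose smooth probability densities $\pi_d$ supported in the interiors of the $K_d$. By moving constants between the terms of $G$, and likewise of $\tilde G$, we can arrange that
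\begin{equation}\label{eqn:gauge}
\int\pi_0\beta_d=\int\pi_0\tilde\beta_d=1,\qquad \int\pi_dg_d=\int\pi_d\tilde g_d=0,\qquad 1\le d\le p.
\end{equation}
This leaves $G$ and $\tilde G$ unchanged and alters the bounds in (ii) only by a constant factor. Put $S=\{d:g_d^*\not\equiv0\}$, $b_d=\tilde\beta_d-\beta_d$ and $u_d=\tilde g_d-g_d$. We have the exact identity
\begin{equation}\label{eqn:H}
H(t,\x):=(\tilde G-G)(t,\x)=b_0(t)+\sum_{d\in S}b_d(t)g_d(x_d)+\sum_{d=1}^p\tilde\beta_d(t)u_d(x_d),
\end{equation}
and $r_l(t)=H(t,\X_l(t))$. Our aim is to prove $N\le C\eta$, where
\[N=\sum_{d\in S\cup\{0\}}[b_d]_T+\sum_{d=1}^p[u_d]_{[-1,1]}.\]
We first show that it is enough to control each $u_d$ on the small interval $K_d$.

\begin{lem}\label{lem:prop}
There is a constant $C_1$ such that $N\le C_1(\eta+\sum_{d=1}^p[u_d]_{K_d})$ for all sufficiently small $\delta$.
\end{lem}
\textit{Proof.} Put $\gamma(\x)=(1,(g_d(x_d))_{d\in S})$. For $\theta=\theta^*$, condition (A) shows that these vectors span $\mathbb{R}^{|S|+1}$ as $\x$ ranges over the interior of $K_1\times\cdots\times K_p$. Given $t\in T$, choose $|S|+1$ such points $\x$ whose vectors form a basis. After a small displacement, all the points $(t,\x)$ are regular.

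On an interval $J$ that is a neighborhood of $t$ in $T$, we therefore have $|S|+1$ observed trajectories with three properties. They stay in $K_1\times\cdots\times K_p$, all their coordinate speeds are bounded away from zero, and the matrix with rows $\gamma(\X_l(\cdot))$ has a bounded Lipschitz inverse. Solving (\ref{eqn:H}) for the $b_d$ and using Lemma \ref{lem:rules}(a) and (b) gives
\[[b_d]_J\le C\Big(\eta+\sum_e[u_e]_{K_e}\Big),\qquad d\in S\cup\{0\}.\]
Finitely many such $J$ cover $T$.

Next fix $d$ and $y\in[-1,1]$. Choose a regular point with $x_d=y$ whose other coordinates, including time, lie in the interiors of the corresponding $K_e$. Near it there is a short observed arc on which all speeds are bounded away from zero, the $d$th coordinate sweeps out a fixed neighborhood of $y$, and the other coordinates stay in the $K_e$. Solve (\ref{eqn:H}) for $u_d$ on this arc. Since $\tilde\beta_d\ge c$ on $T$, Lemma \ref{lem:rules} gives a bound of the same form for $[u_d]$ on that neighborhood. Finitely many neighborhoods cover $[-1,1]$. $\Box$

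The next lemma is where we use turning points. The small factor in it arises because $[\,\cdot\,]$ measures integrals rather than values.

\begin{lem}\label{lem:slow}
There is a constant $C_2$ with the following property. For each $\varepsilon\in(0,1)$ there is $\rho>0$ such that, for all $\delta$ sufficiently small in terms of $\varepsilon$,
\[[u_d]_I\le C_2\,\varepsilon(\eta+N)\]
for every $d$ and every interval $I\subset K_d$ with $|I|\le\rho$.
\end{lem}
\textit{Proof.} Let $y\in K_d$. Since $F_d^*$ takes both signs on $B_d\cap\{x_d=y\}$, this slice contains a point where $0<F_d^*<\varepsilon$. Hence there are a time interval $J$ with $|J|\le\varepsilon$ and a neighborhood $I_y$ of $y$ such that, for all small $\delta$, some observed trajectory stays in $B_d$ during $J$ and satisfies
\[0<X_{dl}'<\varepsilon\ \text{ on }J,\qquad X_{dl}(J)\supset I_y.\]
On this arc, (\ref{eqn:H}) gives
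\[u_d(X_{dl})X_{dl}'=\frac{X_{dl}'}{\tilde\beta_d}\Big\{r_l-b_0-\sum_{e\in S}b_e\,g_e(X_{el})-\sum_{e\ne d}\tilde\beta_e\,u_e(X_{el})\Big\}.\]
The speeds $|X'_{el}|$ with $e\ne d$ have a lower bound on $B_d$ that does not depend on $\varepsilon$. So by Lemma \ref{lem:rules} the expression in braces has $[\,\cdot\,]_J$ norm at most $C(\eta+N)$, with $C$ independent of $\varepsilon$. The factor in front is at most $C\varepsilon$. Its variation is also at most $C\varepsilon$, because its derivative is bounded and $|J|\le\varepsilon$. Lemma \ref{lem:rules}(a) and a change of variable give $[u_d]_{I_y}\le C_2\varepsilon(\eta+N)$. Take a finite cover of each $K_d$ by intervals $I_y$, and let $\rho$ be a common Lebesgue number of these covers. $\Box$

It remains to control smooth averages of $u_d$. For these, a finite family of trajectories can stand in for all of them.

\begin{lem}\label{lem:smooth}
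Let $\chi$ be a smooth function supported in $K_d$. There is a constant $C_\chi$ such that $|\int\chi u_d|\le C_\chi(\eta+\delta N)$ for all sufficiently small $\delta$.
\end{lem}
\textit{Proof.} Define
\[\varphi(t,\x)=\pi_0(t)\Big\{\chi(x_d)-\pi_d(x_d)\int\chi\Big\}\prod_{e\ge1,\,e\ne d}\pi_e(x_e).\]
By (\ref{eqn:gauge}), $\int\chi u_d=\iint H\varphi\,d\x\,dt$. Let $\X(t;\z)$ be the flow of $\F_\theta$. Substituting $\x=\X(t;\z)$ gives
\[\int\chi u_d=\int_{\mathcal{Z}}\ell(\z)\,d\z,\qquad \ell(\z)=\int_{K_0}H(t,\X(t;\z))\,w(t,\z)\,dt,\]
where, by Liouville's formula,
\[w(t,\z)=\varphi(t,\X(t;\z))\exp\int_0^t\operatorname{div}\F_\theta(\tau,\X(\tau;\z))\,d\tau.\]
At an observed initial value, Lemma \ref{lem:rules}(a) gives $|\ell(\z_l)|\le C_\chi\eta$.

On the other hand, (\ref{eqn:H}) yields
\[\ell(\z)=\sum_{e\in S\cup\{0\}}\int_{K_0}b_e(t)P_e(t,\z)\,dt+\sum_{e=1}^p\int_{K_e}u_e(y)R_e(y,\z)\,dy.\]
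Here $P_0=w$ and $P_e=w\,g_e(X_e)$. The function $R_e(y,\z)$ is $w\tilde\beta_e/|X_e'|$ evaluated at the time in $K_0$ when $X_e(t;\z)=y$. It is zero if there is no such time or if the trajectory misses $K$. By the choice of $K$, that time is unique and locally Lipschitz in $(y,\z)$, with a uniform constant. Moreover $w$ vanishes near the ends of $K_0$, and $\F_\theta$, $g_e$, $\tilde\beta_e$ have Lipschitz first derivatives. Thus $P_e$, $\partial_tP_e$, $R_e$ and $\partial_yR_e$ are uniformly Lipschitz in $\z$. Lemma \ref{lem:rules}(a) now gives $|\ell(\z)-\ell(\z')|\le C_\chi|\z-\z'|N$. Comparing each $\z\in\mathcal{Z}$ with a nearest $\z_l$ finishes the proof. $\Box$

Together, these lemmas give our first main result.

\begin{thm}\label{thm:system}
Let $\theta^*\in\Theta$ satisfy (A) and (B). There are $\delta>0$ and $C$ such that, for every finite $\delta$-dense set of initial values, every $\theta\in\Theta(\delta)$ and every $\tilde\theta\in\Theta$,
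\begin{equation}\label{eqn:stab}
\sup_{\mathcal{D}}|\F_{\tilde\theta}-\F_\theta|\le C\,\eta(\tilde\theta)^{s/(s+1)}.
\end{equation}
In particular, the $m$ trajectories determine $\F_\theta$ on $\mathcal{D}$. For any such fixed set of initial values, the estimator defined by (\ref{eqn:crit}) over $\Theta$ satisfies, uniformly in $\theta\in\Theta(\delta)$,
\begin{equation}\label{eqn:rate}
\sup_{\mathcal{D}}|\F_{\hat\theta}-\F_\theta|=O_P\big((\log n/n)^{s/(2s+3)}\big).
\end{equation}
\end{thm}
\textit{Proof.} Choose $\varepsilon$ with $10pC_1C_2\varepsilon\le1/4$, and take $\rho$ from Lemma \ref{lem:slow}. Divide $K_d$ into cells of length at most $\rho/2$. For each pair of cells, fix a smooth $\chi$ that rises monotonically from $0$ to $1$ in the first, falls back to $0$ in the second, and is locally constant elsewhere. Include also $\chi=0$.

For every interval $I\subset K_d$, one of these finitely many functions makes $1_I-\chi$ vanish outside at most two subintervals of length at most $\rho$. This difference is bounded by $1$ and has variation at most $4$. Lemmas \ref{lem:rules}(a), \ref{lem:slow} and \ref{lem:smooth} give
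\[[u_d]_{K_d}\le C_3(\eta+\delta N)+10C_2\varepsilon(\eta+N),\]
where $C_3$ is the largest of the $C_\chi$. Take $\delta$ so small that the three preceding lemmas apply and $pC_1C_3\delta\le1/4$. Lemma \ref{lem:prop} yields $N\le C\eta+N/2$, so $N\le C\eta$. By Lemma \ref{lem:rules}(c),
\[\max_d\sup_{[-1,1]}|u_d|+\max_l\sup_{[0,1]}|r_l|\le C\eta^{s/(s+1)}.\]

Finally, fix $|S|+1$ points of $(-1,1)^p$ whose vectors $\gamma$ form a basis for $\theta^*$. At any $t\in[0,1]$, there are observed trajectories within $C\delta$ of these points. For small $\delta$ we can solve (\ref{eqn:H}) along them, which gives $|b_d(t)|\le C\eta^{s/(s+1)}$ for $d\in S\cup\{0\}$. The same bound then holds for $H$ on $\mathcal{D}$. Doing this for each equation proves (\ref{eqn:stab}), and Lemma \ref{lem:eta} gives the remaining claims. $\Box$

\begin{rmk}
Independent initial values with a density bounded below on $\mathcal{Z}$ are $\delta$-dense with probability at least $1-Ce^{-cm}$. The rate (\ref{eqn:rate}) also passes to the components. Normalize $g_{jd}(0)=0$ and $\beta_{jd}(t_0)=1$ for $d\ge1$, at some $t_0\in T$, and let $\mathbf{e}_d$ be the $d$th unit vector. Then
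\[\beta_{j0}(t)=G_j(t,0),\qquad \beta_{jd}(t)g_{jd}(x)=G_j(t,x\mathbf{e}_d)-G_j(t,0).\]
This recovers every intercept, every $g_{jd}$ on $[-1,1]$, and every $\beta_{jd}$ with $g^*_{jd}\not\equiv0$. The estimator need not know which $g_{jd}$ vanish.
\end{rmk}

We next ask how few experiments are needed. Take $p=1$ and the class $\Theta_0$, so that
\[X'=F(t,X)=\Psi(\beta(t)+g(X)).\]
For this equation, subscripts on $X$ label experiments. Where $F\ne0$, define
\[\kappa(t,x)=\partial_t\partial_x\log|F(t,x)|=(\log|\Psi|)''(\beta(t)+g(x))\,\beta'(t)\,g'(x).\]
If $F$ has no zeros, then $\kappa\equiv0$ exactly when the equation is separable, that is, when $F$ is a function of $t$ times a function of $x$. We will not assume any turning points. Their role is taken by repeated use of two maps, each of which may expand only slightly.

\begin{lem}\label{lem:expand}
Let $y_0<y_1<y_2<y_3$ and $W=[y_0,y_3]$. Let $\psi_-:[y_1,y_3]\to W$ and $\psi_+:[y_0,y_2]\to W$ be $C^2$ maps with $\psi_\pm'\ge\lambda>1$. Suppose that $f$ is continuous on $W$, that $\int_{y_1}^{y_2}f=0$, and that $[f\circ\psi_\pm-f]\le\zeta$ on the respective domains. Then $[f]_W\le C\zeta$, where $C$ depends only on lower bounds for $\lambda-1$ and $y_2-y_1$ and upper bounds for $|W|$ and $|\psi_\pm''|$.
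\end{lem}
\textit{Proof.} Start from a closed interval $I=I_0\subset W$ of positive length. Put $I_{k+1}=\psi_-(I_k)$ if $\min I_k>y_1$. Otherwise put $I_{k+1}=\psi_+(I_k)$ if $\max I_k<y_2$. The lengths grow by a factor of at least $\lambda$ at each step. So the procedure stops at some $k=k_*$, and then $I_{k_*}\supset[y_1,y_2]$.

Let $\Gamma_k:I\to I_k$ be the composition of the first $k$ maps. Geometric growth gives
\[\var_I\log\Gamma_k'\le C\sum_{i<k}|I_i|\le C.\]
Define $\chi_k=(\Gamma_k^{-1})'$ on $I_k$ and $\chi_k=0$ elsewhere. Then $\int\chi_k=|I|$, and on $I_k$ the function $\chi_k$ lies between constant multiples of $|I|/|I_k|$. Its variation on $\mathbb{R}$ is at most $C|I|/|I_k|\le C\lambda^{-k}$. By Lemma \ref{lem:rules}(a),
\[\Big|\int f\chi_{k+1}-\int f\chi_k\Big|=\Big|\int(f\circ\psi_\pm-f)\chi_k\Big|\le C\lambda^{-k}\zeta.\]

On $[y_1,y_2]$ we have $\chi_{k_*}\ge c|I|$. Put $\chi=\chi_{k_*}-c|I|1_{[y_1,y_2]}$ and $\alpha=c(y_2-y_1)$. Then $\chi\ge0$, $\int\chi=(1-\alpha)|I|$ and $\var\chi\le C|I|$. Summing the last display over $k$ and using $\int_{y_1}^{y_2}f=0$, we get
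\begin{equation}\label{eqn:transport}
\Big|\int_If\Big|\le C_4\zeta+\Big|\int f\chi\Big|.
\end{equation}

Let $M$ be the least nonnegative number such that $|\int_{I'}f|\le C_4\zeta+M|I'|$ for all intervals $I'\subset W$. It is finite because $f$ is bounded. For almost every $a>0$, the set $\{\chi>a\}$ is, up to a null set, a union of $\nu(a)$ intervals, and $\int_0^\infty\nu(a)da\le\var\chi$. Integrating over $a$ gives
\[\Big|\int f\chi\Big|\le C_4\zeta\var\chi+M\int\chi\le\{C\zeta+(1-\alpha)M\}|I|.\]
By (\ref{eqn:transport}) and the minimality of $M$, we have $M\le C\zeta+(1-\alpha)M$. Hence $M\le C\zeta/\alpha$, which proves the lemma. $\Box$

\begin{thm}\label{thm:three}
Let $p=1$, and let $X_1<X_2<X_3$ be three trajectories for some $\theta^*\in\Theta_0$. Suppose that there are compact intervals $J\subset[0,1]$ and $I$ with the following properties.
\begin{enumerate}
\item[(a)] The three trajectories stay in the interior of $I$ during $J$, and neither $F$ nor $\kappa$ vanishes on $J\times I$.
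\item[(b)] For some $t_0$ interior to $J$, each trajectory takes all the values $X_1(t_0)$, $X_2(t_0)$, $X_3(t_0)$ in the interior of $J$.
\end{enumerate}
Then (\ref{eqn:stab}) holds for all $\tilde\theta\in\Theta_0$, and (\ref{eqn:rate}) holds for the estimator over $\Theta_0$, with $m=3$ and $\mathcal{D}$ replaced by $[0,1]\times\bigcup_lX_l([0,1])$. Both hold uniformly for $\theta\in\Theta_0$ and initial values near the given ones.
\end{thm}
If a trajectory passes through a point with $F\ne0$ and $\kappa\ne0$, then (a) and (b) hold for \emph{every} three distinct initial values close enough to its own. Nothing is assumed about monotonicity outside $J$.

\textit{Proof.} The hypotheses and the bounds below are stable under small changes of $\theta$ and of the initial values, since sup-norm closeness within $\Theta_0$ implies $C^1$ closeness. Reflecting $x$ if necessary, assume $F>0$ on $J\times I$. Write $b=\tilde\beta-\beta$ and $u=\tilde g-g$, so that $r_l=b+u(X_l)$.

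For $l=1,3$, define $\phi_l=X_2^{-1}\circ X_l$ on the part of $J$ where $X_l(t)\in X_2(J)$. Then $\phi_1(t)<t<\phi_3(t)$, and
\begin{equation}\label{eqn:cohom}
b\circ\phi_l-b=r_2\circ\phi_l-r_l.
\end{equation}
With $x=X_l(t)$ we have $\phi_l'(t)=F(t,x)/F(\phi_l(t),x)$. Put $U=\partial_t\log F$, and introduce a new time scale $y(t)$ by
\[y'(t)=\exp\int_{t_0}^tU(\tau,X_2(\tau))\,d\tau.\]
In this scale, the logarithm of the derivative of $\phi_l$ is
\begin{align*}
\log\frac{y'(\phi_l(t))\,\phi_l'(t)}{y'(t)}&=\int_t^{\phi_l(t)}\{U(\tau,X_2(\tau))-U(\tau,x)\}\,d\tau\\
&=-\int_t^{\phi_l(t)}\int_{X_2(\tau)}^{x}\kappa(\tau,\xi)\,d\xi\,d\tau.
\end{align*}
For $l=3$ both integrals run forward, and for $l=1$ both run backward. In either case the result is minus the integral of $\kappa$ over a curvilinear triangle in $J\times I$. The area of this triangle is bounded below, because the trajectories are separated.

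Thus $\phi_1$ and $\phi_3$ move points in opposite directions, while in the scale $y$ they are both uniformly expanding or both uniformly contracting. If $\kappa<0$, put $(\psi_-,\psi_+)=(\phi_1,\phi_3)$. If $\kappa>0$, put $(\psi_-,\psi_+)=(\phi_3^{-1},\phi_1^{-1})$.

By (b), there are $t_-<t_0<t_+$ close to $t_0$ such that $\psi_-$ is defined on $J\cap[t_-,1]$ and $\psi_+$ on $J\cap[0,t_+]$. Let $W=[\psi_-(t_-),\psi_+(t_+)]$. The two maps send $W\cap[t_-,1]$ and $W\cap[0,t_+]$, respectively, into $W$. By (\ref{eqn:cohom}) and Lemma \ref{lem:rules}(b), $[b\circ\psi_\pm-b]\le C\eta$ in either time scale. Move a constant from $b$ to $u$ so that $\int_{t_-}^{t_+}b\,dy=0$; this changes neither $r_l$ nor $\tilde G-G$. Lemma \ref{lem:expand} gives $[b]_W\le C\eta$. By Lemma \ref{lem:rules}(c),
\[\sup_W|b|+\max_l\sup_{[0,1]}|r_l|\le C\eta^{s/(s+1)}.\]

It remains to extend this bound beyond $W$. Suppose that it holds for $b$ on a closed interval $W'\supset W$. Then it holds, with a larger constant, for $u$ on $R=\bigcup_lX_l(W')$. The set $R$ is an interval, since $X_1(W)$ and $X_3(W)$ both meet $X_2(W)$. For each endpoint $t'$ of $W'$, it therefore contains $[X_1(t'),X_3(t')]$. That interval contains $X_2(t)$ for $|t-t'|\le\tau_0$, where $\tau_0>0$ is the smallest gap between the trajectories divided by $V$. So the bound for $b=r_2-u(X_2)$ extends a distance $\tau_0$ beyond $W'$, within $[0,1]$. After $\lceil1/\tau_0\rceil$ steps it holds for $b$ on $[0,1]$ and for $u$ on all values visited. This is (\ref{eqn:stab}), and Lemma \ref{lem:eta}(b) gives (\ref{eqn:rate}). $\Box$

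If the initial values may be chosen with $n$ in mind, we obtain an explicit number of experiments in every dimension, without conditions (A) and (B) or any condition on $\kappa$.

\begin{thm}\label{thm:close}
Let $\theta\in\Theta_0$, with $p\ge1$. Suppose that the trajectory $\X_0$ from $\z_0$ has $|X_{d0}'|\ge c_0>0$ on $[0,1]$ for all $d$. Use the $p+1$ initial values $\z_0$ and $\z_l=\z_0+\delta\mathbf{e}_l$, $1\le l\le p$. Put $I_d=X_{d0}([0,1])$ and $\mathcal{D}_0=[0,1]\times\prod_dI_d$. For all sufficiently small $\delta>0$ and all $\tilde\theta\in\Theta_0$,
\[\sup_{\mathcal{D}_0}|\F_{\tilde\theta}-\F_\theta|\le C(\eta/\delta+\delta^s).\]
With $\delta=h$, the estimator over $\Theta_0$ attains the rate (\ref{eqn:rate}) on $\mathcal{D}_0$, uniformly over such $\theta$ and $\z_0$.
\end{thm}
\textit{Proof.} Fix an equation, so that $H=b(t)+\sum_du_d(x_d)$. The matrix $D(t)$ with entries $D_{dl}=(X_{dl}-X_{d0})/\delta$ is bounded, as is $D'$. It is within $C\delta$ of the Jacobian of the flow, so $D^{-1}$ is bounded and Lipschitz for small $\delta$. We have
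\[\frac{r_l-r_0}{\delta}=\sum_dD_{dl}\int_0^1u_d'(X_{d0}+\lambda\delta D_{dl})\,d\lambda.\]
Let $C_0$ bound the $|D_{dl}|$. Let $M$ be the largest value of any $|u_d'|$ within distance $C_0\delta$ of $I_d$. For $Z=X_{d0}+\lambda\delta D_{dl}$,
\[\{u_d'(Z)-u_d'(X_{d0})\}X_{d0}'=\{u_d(Z)-u_d(X_{d0})\}'-\lambda\delta D_{dl}'\,u_d'(Z).\]
The right side has $[\,\cdot\,]_{[0,1]}$ norm at most $C\delta M$. Multiplying by the Lipschitz function $D_{dl}/X_{d0}'$, integrating in $\lambda$ and summing over $d$, we obtain
\[\Big[\sum_dD_{dl}\,u_d'(X_{d0})\Big]_{[0,1]}\le C(\eta/\delta+\delta M).\]
Now multiply by $X_{e0}'(D^{-1})_{le}$ and sum over $l$. The result is $(u_e\circ X_{e0})'$, whose norm is $\osc_{I_e}u_e$. Hence $\Omega=\max_e\osc_{I_e}u_e$ satisfies $\Omega\le C(\eta/\delta+\delta M)$.

Lemma \ref{lem:rules}(d) with $\rho=a\delta$ and $a\ge C_0$ gives $\delta M\le C(\Omega/a+a^{s-1}\delta^s)$. A large fixed $a$ yields $\Omega\le C(\eta/\delta+\delta^s)$. On $\mathcal{D}_0$ we have $|H|\le\sup|r_0|+p\Omega$, and Lemma \ref{lem:rules}(c) with $\rho=\delta$ bounds $\sup|r_0|$. The last claim follows from Lemma \ref{lem:eta}(b). $\Box$

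Our final theorem gives the converses. In it, $\x$ is any fixed state, and the loss of an estimator $\hat F_1$ of the first component is
\[\mathcal{L}=\sup_{0\le t\le1}|\hat F_1(t,\x)-F_1(t,\x)|.\]
For a suitable $\x$ this is at most the loss in each of the preceding theorems. Infima are over all estimators, which may use the initial values. Suprema are over any fixed neighborhood of $\theta^*$ in the class concerned.

\begin{thm}\label{thm:lower}
Let the errors be $N(0,\sigma^2)$ with $\sigma>0$, and let all H\"older norms of $\theta^*$ be less than $L$.
\begin{enumerate}
\item[(a)] For any fixed $m$ and any initial values, which may depend on $n$, there is $c>0$ such that
\[\liminf_{n\to\infty}\ \inf\ \sup_\theta P_\theta\big(\mathcal{L}\ge c(\log n/n)^{s/(2s+3)}\big)>0.\]
This holds even if only $\beta_{10}$ is unknown.
\item[(b)] Let $p=1$ and $\theta^*\in\Theta_0$, and suppose that $F^*$ has no zeros. For any two initial values, there are parameters in $\Theta_0$ arbitrarily close to $\theta^*$ with the same two trajectories and a different function $F(\cdot,x)$.
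\item[(c)] Suppose in addition that $F^*$ is separable. For any three fixed distinct initial values there is $c>0$ such that
\[\limsup_{n\to\infty}\ \inf\ \sup_\theta P_\theta\big(\mathcal{L}\ge c\,n^{-s/(2s+4)}\big)>0.\]
Moreover, for every $m$ the conclusion of (b) holds for a dense set of $m$-tuples of initial values.
\end{enumerate}
\end{thm}
\textit{Proof.} (a) Let $\varphi\ne0$ be smooth and supported in $(0,1)$. For $0\le i<\lfloor1/h\rfloor$, add $ah^s\varphi'(t/h-i)$ to $\beta^*_{10}$, where $a$ is a small constant. These parameters lie in the class and are $cah^s$ apart in the loss. In the notation of Lemma \ref{lem:eta}, integration by parts gives
\[|\mathbf{E}_l(t)|\le Ca\{h^{s+1}1_{[ih,(i+1)h]}(t)+h^{s+2}\}.\]
By (\ref{eqn:gronwall}), the change in $\X_l$ obeys the same bound. Each Kullback--Leibler divergence from $\theta^*$ is therefore at most $Ca^2mnh^{2s+3}=Ca^2m\log n$. The logarithm of the number of alternatives is of order $\log n$, so Fano's inequality proves the claim for small $a$.

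(b) We may assume $F^*>0$ and $X_1<X_2$. We seek a nonzero $b$ of smoothness $s$, supported in $(0,1)$, such that $b\circ X_1^{-1}=b\circ X_2^{-1}$ on the common range of the trajectories. If that range has no interior, any smooth bump will do.

Otherwise $\phi=X_1^{-1}\circ X_2$ maps an interval $[0,t']$ onto $[\phi(0),1]$, and $\phi(t)\ge t+c$, so its orbits are finite. Choose a point of $(0,\phi(0))$ whose orbit avoids $1$. Place a smooth bump on a small neighborhood of it, and transport the bump by the iterates of $\phi$. The resulting $b$ satisfies $b\circ\phi=b$, as required.

Put $u=-b\circ X_l^{-1}$ on the range of $X_l$, and $u=0$ elsewhere. Then $b+u(X_l)=0$ for $l=1,2$. So $(\beta^*+ab,g^*+au)$ has the same two trajectories for all small $a$, while $b(\cdot)+u(x)$ is not identically zero.

(c) Write $F^*(t,x)=A'(t)/\Phi'(x)$, where $A$ and $\Phi$ are locally of smoothness $s+1$ and $A(0)=0$. Then $\Phi(X_l(t))=A(t)+c_l$ with $c_l=\Phi(z_l)$. For large $\omega$ and a small constant $a$, perturb $\beta^*$ and $g^*$ by
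\[b(t)=-a\omega^{-s}\cos\{\omega(A(t)+c_1)\},\qquad u(x)=a\omega^{-s}\cos\{\omega\Phi(x)\},\]
with $u$ cut off smoothly outside a fixed interval containing the values visited. The new parameter lies in $\Theta_0$ and is at least $ca\omega^{-s}$ from $\theta^*$ in the loss. Its residuals are
\[r_l=a\omega^{-s}\big(\cos\{\omega(A+c_l)\}-\cos\{\omega(A+c_1)\}\big).\]
If the differences $c_l-c_1$ are commensurable, all $r_l$ vanish for suitable arbitrarily large $\omega$. Such tuples are dense, which proves the second claim.

For three arbitrary initial values, Dirichlet's theorem gives infinitely many positive integers $q$ such that $q(c_3-c_1)/(c_2-c_1)$ is within $1/q$ of an integer. Take $\omega=2\pi q/|c_2-c_1|$. Then $r_1=r_2=0$, and $r_3$ is a sinusoid in $\omega A(t)$ of amplitude at most $Caq^{-s-1}$. Lemma \ref{lem:rules}(b) gives $\eta\le Caq^{-s-2}$. By Lemma \ref{lem:eta}(a), the Kullback--Leibler divergence is at most $Ca^2nq^{-2s-4}$. Le Cam's two-point inequality along $n=\lfloor q^{2s+4}\rfloor$ proves the first claim. $\Box$

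\begin{rmk}
The link matters in the scalar equation. For $X'=\beta(t)+g(X)$ with $F\ne0$ we have $\kappa=-\beta'g'/F^2$, so three suitable experiments suffice whenever neither function is constant. The exponential link gives the multiplicative equation $X'=e^{\beta(t)}e^{g(X)}$, for which $\kappa\equiv0$ and no three fixed experiments give the optimal rate. In both cases, Theorem \ref{thm:close} attains that rate with two experiments that start one bandwidth apart. This is consistent with Theorem \ref{thm:lower}(b), because the unidentified part is then only $O(h^s)$.
\end{rmk}

\begin{rmk}\label{rmk:l2}
The usual inequality excluding concurvity,
\[\|H\|_{L^2(\mathcal{D})}\le C\max_l\|H(\cdot,\X_l(\cdot))\|_{L^2[0,1]},\]
can fail under (A) and (B). Take $p=2$, the identity link and $\X'=M(I+tM)^{-1}\X$, where $M$ is a small multiple of an invertible matrix with positive entries. Truncate the linear functions far from $\mathcal{D}$. Trajectories near $\mathcal{D}$ are straight lines. Consider any finitely many of them, with $X_{1l}(t)=a_lt+c_l$ and $a_l\ne0$.

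The $|a_l|$ generate an abelian group. So for each $\varepsilon>0$ there is a finite set $\Xi\subset(0,\infty)$ whose symmetric difference with each $|a_l|\Xi$ has at most $\varepsilon|\Xi|$ elements. Put $u(x)=\sum_{\xi\in\Xi}\cos(\omega\xi x)$, and let $\omega\to\infty$ along a sequence for which all $\omega\xi c_l\to0$ modulo $2\pi$. The cosines become orthogonal. For $H=\beta_{11}(t)\{u(x_1)-u(t)\}$, the squared norm on $\mathcal{D}$ is then eventually at least $c|\Xi|$, while along each trajectory it is at most $C\varepsilon|\Xi|$. Small multiples of $H$ are perturbations within the model, and $\varepsilon$ is arbitrary.
\end{rmk}

\section{Conclusion}
Under conditions (A) and (B), and with coefficients bounded away from zero on a known window, finitely many initial values separate time-varying coefficients from unknown dynamics. Not knowing the dynamics then costs nothing in the sup-norm rate. For a scalar equation with unknown forcing and a nonvanishing, nonseparable right-hand side, the least number of fixed experiments is three.

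Several questions remain. The number of experiments in Theorem \ref{thm:system} depends on the system and is not explicit. We do not know whether finitely many fixed initial values give the optimal rate for general systems with $p\ge2$ and no turning points. The estimator uses the smoothness $s$ and the bound $L$, and we have not studied adaptation to them. Finally, the criterion (\ref{eqn:crit}) is convex on $\Theta_0$ under the identity link, but its efficient minimization in the full model is open.

\begin{thebibliography}{99}

\bibitem[Blaschke and Bol(1938)]{blaschke38}
Blaschke, W., Bol, G., 1938. Geometrie der Gewebe. Springer, Berlin.

\bibitem[Boull\'e et al.(2026)]{boulle26}
Boull\'e, N., Halikias, D., Otto, S.E., Townsend, A., 2026. One-shot identification of analytic systems. arXiv:2611.30470.

\bibitem[Chen and Wu(2008a)]{chenwu08a}
Chen, J., Wu, H., 2008a. Efficient local estimation for time-varying coefficients in deterministic dynamic models with applications to HIV-1 dynamics. Journal of the American Statistical Association 103, 369--384.

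\bibitem[Chen and Wu(2008b)]{chenwu08b}
Chen, J., Wu, H., 2008b. Estimation of time-varying parameters in deterministic dynamic models. Statistica Sinica 18, 987--1006.

\bibitem[Chen et al.(2017)]{chen17}
Chen, S., Shojaie, A., Witten, D.M., 2017. Network reconstruction from high-dimensional ordinary differential equations. Journal of the American Statistical Association 112, 1697--1707.

\bibitem[Dai and Li(2022)]{daili22}
Dai, X., Li, L., 2022. Kernel ordinary differential equations. Journal of the American Statistical Association 117, 1711--1725.

\bibitem[Dattner and Klaassen(2015)]{dattner15}
Dattner, I., Klaassen, C.A.J., 2015. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. Electronic Journal of Statistics 9, 1939--1973.

\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{dhault15}
D'Haultf{\oe}uille, X., F\'evrier, P., 2015. Identification of nonseparable triangular models with discrete instruments. Econometrica 83, 1199--1210.

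\bibitem[Henderson and Michailidis(2014)]{henderson14}
Henderson, J., Michailidis, G., 2014. Network reconstruction using nonparametric additive ODE models. PLoS ONE 9, e94003.

\bibitem[Henneuse(2025)]{henneuse25}
Henneuse, H., 2025. On vector field reconstruction from noisy ODE in high ambient dimension. arXiv:2503.08355.

\bibitem[Johnstone and Raimondo(2004)]{johnstone04}
Johnstone, I.M., Raimondo, M., 2004. Periodic boxcar deconvolution and Diophantine approximation. Annals of Statistics 32, 1781--1804.

\bibitem[Lasota and Yorke(1973)]{lasota73}
Lasota, A., Yorke, J.A., 1973. On the existence of invariant measures for piecewise monotonic transformations. Transactions of the American Mathematical Society 186, 481--488.

\bibitem[Lian(2009)]{lian09}
Lian, H., 2009. Time-varying coefficients estimation in differential equation models with noisy time-varying covariates. arXiv:0910.1027.

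\bibitem[Sch\"otz(2026)]{schotz26}
Sch\"otz, C., 2026. Nonparametric estimation of ordinary differential equations: Snake and stubble. Bernoulli 32, 1880--1906.

\bibitem[Sontag(2002)]{sontag02}
Sontag, E.D., 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. Journal of Nonlinear Science 12, 553--583.

\bibitem[Sontag et al.(2004)]{sontag04}
Sontag, E., Kiyatkin, A., Kholodenko, B.N., 2004. Inferring dynamic architecture of cellular networks using time series of gene expression, protein and metabolite data. Bioinformatics 20, 1877--1886.

\bibitem[Stone(1982)]{stone82}
Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Annals of Statistics 10, 1040--1053.

\bibitem[Tsybakov(2009)]{tsybakov09}
Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

\bibitem[Varah(1982)]{varah82}
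Varah, J.M., 1982. A spline least squares method for numerical parameter estimation in differential equations. SIAM Journal on Scientific and Statistical Computing 3, 28--46.

\bibitem[Wu et al.(2014)]{wu14}
Wu, H., Lu, T., Xue, H., Liang, H., 2014. Sparse additive ordinary differential equations for dynamic gene regulatory network modeling. Journal of the American Statistical Association 109, 700--716.

\bibitem[Xue et al.(2010)]{xue10}
Xue, H., Miao, H., Wu, H., 2010. Sieve estimation of constant and time-varying coefficients in nonlinear ordinary differential equation models by considering both numerical error and measurement error. Annals of Statistics 38, 2351--2387.

\bibitem[Zhang and Wang(2015)]{zhangwang15}
Zhang, X., Wang, J.-L., 2015. Varying-coefficient additive models for functional data. Biometrika 102, 15--32.

\end{thebibliography}

\end{document}
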